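\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[a4paper,total={6.5in,8.5in}]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{A short proof of identification in the Cox model with temporal
covariates, and a corrected limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zhao and Zheng studied a Cox model whose covariates follow an ordinary
differential equation and are seen only at the event time. They stated that the
model is identifiable and that a full likelihood estimator is consistent and
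asymptotically normal. We give a short and complete proof of identifiability
under their conditions. Their limit theorem cannot be proved at full strength:
once its evident misprints are corrected, it is false. The estimator can be
inconsistent in all three components, and no estimator has the claimed
asymptotic variance in general. We prove a replacement. An estimator built from
pairs of subjects is consistent under a subset of the original conditions, with
no moment assumption. Under an additional smoothness and rank condition, the
finite-dimensional estimates and the estimated cumulative hazard are jointly
asymptotically Gaussian.
\end{abstract}

\section{Introduction}

Consider the model of \citet{cox1972} and \citet{ag1982}, in which an event time
$T$ has hazard
\begin{equation}\label{cox}
\lambda_0(t)\exp\{b_0\cdot Z(t)\}
\end{equation}
given a covariate path $Z(t)\in\R^p$. Partial likelihood needs the covariates of
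everyone at risk at each event time. Joint models weaken this requirement by
modelling the path; see \citet{td2004} for a review and \citet{dgm2006} for
asymptotic theory. \citet{zzz2018}, hereafter ZZZ, treat the extreme case in
which only $W=(Z,T)$ is observed, where $Z:=Z(T)$. Their density for $W$, based
on \citet{zr2017}, is the one obtained from \eqref{cox} when
\begin{equation}\label{ode}
Z'(t)=q(Z(t),t\mid a_0)
\end{equation}
and $Z(0)$ has an unknown density $\pi$. The parameter is
$\Omega=(a,b,\lambda)$, with true value $\Omega_0$.

Theorem 3.1 of ZZZ asserts that $\Omega_0$ is identifiable. Their argument
recovers $b_0$ at time zero and reduces the recovery of $a_0$ to the
non-existence of an invariant probability measure for a certain flow. That
non-existence is asserted without proof. We keep these two ideas, but derive
everything from one integral identity, equation \eqref{int}. No Jacobians,
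compositions of flows or ergodic theory are needed. The missing step is supplied
by the quadratic form used in the classical instability theorems of Lyapunov and
\citet{chetaev1934}. It is well known that marginal laws determine a drift only
up to a field that preserves them; see \citet{nm2026} for a recent account.

The main result of ZZZ, their Theorem 3.2, asserts consistency and asymptotic
normality of a maximum likelihood estimator. We do not prove that statement: we
disprove it, and prove a corrected version for another estimator. The
ingredients of the new estimator are familiar. It compares pairs of subjects, as
does the test of \citet{gehan1965}, and is related to the weighted Cox
estimating equations of \citet{sasieni1993}. It uses infinitely many moments to
retain global identification, as in \citet{dl2004}. Its hazard estimate is a
weighted form of the estimator in \citet{aalen1978}.

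Section 2 defines the two estimators and Section 3 states the results. Section 4
presents the counterexamples and Section 5 concludes. The proofs are in the
Appendix.

\section{Estimation Procedure}

Let $\phi^a_t(x)$ be the solution of $z'=q(z,t\mid a)$ with $z(0)=x$. As the
density formula of ZZZ presupposes, $q$ and $\partial q/\partial z$ are
continuous in $(z,t)$, each $\phi_t^a$ is a diffeomorphism of $\R^p$, and $T$ is
finite. A candidate $a$ reconstructs a whole path from $W$:
\[
X^a=(\phi^a_T)^{-1}(Z),\qquad Z^a(t)=\phi^a_t(X^a).
\]
The data $W_1,\dots,W_n$ are independent copies of $W$, and $\Pn$ denotes the
sample average. Write $\theta=(a,b)\in\Theta=A\times B$ and
$\Lambda_0(t)=\int_0^t\lambda_0$.

\subsection{Likelihood Function}

Let $\pi_a$ be the density of $X^a$ and let
$J_a=|\det(\partial X^a/\partial Z)|$. The likelihood of one observation is
$V_\Omega=\pi_a(X^a)\,J_a\,r_\Omega(X^a,T)$, where
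\[
r_\Omega(x,t)=\lambda(t)e^{b\cdot\phi_t^a(x)}
\exp\Big(-\int_0^t\lambda(s)e^{b\cdot\phi^a_s(x)}ds\Big).
\]
ZZZ replace $\pi_a$ by the Gaussian kernel estimate $\pi_{a,n}$ formed from
$X^a_1,\dots,X^a_n$ with bandwidth $n^{-1/4}$. Their estimator, written here as
$(\tilde a,\tilde b,\tilde\lambda)$, maximizes
\begin{equation}\label{lik}
l_n=\Pn\Big[\log\pi_{a,n}(X^a)+\log J_a+\log\lambda(T)+b\cdot Z
-\int_0^T\lambda(s)e^{b\cdot Z^a(s)}ds\Big]
\end{equation}
over $\Theta$ and the nonnegative functions $\lambda$ that are constant between
successive event times. We close the steps on the right. With the right-open
steps printed in ZZZ, the last observation would contribute $\log0$.

\subsection{Pairwise Criterion}

Weighting an event by $e^{-b_0\cdot Z}$ gives every subject the same rate
$\lambda_0(t)$. After this weighting, any antisymmetric comparison of a failing
subject with a surviving one has mean zero. We turn this fact into a criterion.

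Fix a smooth, compactly supported probability density $k_0$ on $\R^{2p+1}$. List
the functions $u\mapsto k_0(l(u-u_0))$, with $l$ a positive integer and $u_0$
rational, as $k_1,k_2,\dots$. By mollification, a locally integrable function
orthogonal to every $k_j$ vanishes almost everywhere. Put
\[
K_j(x,x',t)=c_j\{k_j(x,x',t)-k_j(x',x,t)\},
\]
where $c_j>0$ is so small that
\begin{equation}\label{scale}
(1+|z|)\,e^{-b\cdot z}\,(|K_j|+|\nabla K_j|)(x,x',t)\le2^{-j}
\quad\text{whenever }z=\phi^a_t(x),\ t\geq 0,\ \theta\in\Theta .
\end{equation}
Such constants exist by compactness, under C1 and C4 below. Define the
$\ell^2$-valued kernel and its average by
\[
h_\theta(W_1,W_2)=\Big(e^{-b\cdot Z_1}\one\{T_1<T_2\}
K_j(X^a_1,X^a_2,T_1)\Big)_{j\ge1},\qquad
U_n(\theta)=\frac1{n(n-1)}\sum_{i\ne i'}h_\theta(W_i,W_{i'}),
\]
and let $U(\theta)=Eh_\theta(W_1,W_2)$. To express the normalization
$\lambda_0(0)=1$, fix a nonzero $w\ge0$ in $C^1_c(\R^p)$ and put
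\[
D_n(\theta)=\sqrt n\,\Pn\big[w(Z)\one\{T\le n^{-1/2}\}\big]
-\Pn\big[w(X^a)e^{b\cdot X^a}\big].
\]
The estimator $\hat\theta=(\hat a,\hat b)$ is any measurable minimizer over
$\Theta$ of
\begin{equation}\label{crit}
\|U_n(\theta)\|^2+n^{-1/2}D_n(\theta)^2 .
\end{equation}
With $0/0=0$, the cumulative hazard is estimated by
\[
\hat\Lambda(t)=\sum_{i:\,T_i\le t}
\frac{w(X_i^{\hat a})\,e^{-\hat b\cdot Z_i}}
{\sum_jw(X_j^{\hat a})\one\{T_j\ge T_i\}} .
\]
Finally, fix a metric for locally uniform convergence. Let $\hat\lambda$ be an
element of the hazard class $L$ whose primitive minimizes the distance to
$\hat\Lambda$ to within $1/n$.

\section{Large Sample Properties}

The conditions of ZZZ are as follows.

\begin{description}
\item[C1.] $A\subset\R^d$ and $B\subset\R^p$ are compact, and $L$ is a uniformly
bounded set of right-continuous hazards with $\lambda(0)=1$. Moreover
$\Omega_0\in A\times B\times L$, with $b_0$ interior to $B$.
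\item[C2.] For all $\Omega$, the quantities $\log V_\Omega$,
$|\nabla_b\log V_\Omega|^2$ and $\nabla_b^2\log V_\Omega$ are integrable. The
matrices $I=E(\nabla_b\log V_\Omega)^{\otimes2}$ and
$-E\nabla_b^2\log V_\Omega$ are positive definite.
\item[C3.] The variables $|\log V_\Omega|$ have a common integrable bound.
\item[C4.] The map $a\mapsto q(\cdot\mid a)$ is continuous into
$C^2(\R^p\times\R_+)$, with convergence on compact sets.
\item[C5.] For each $a$, $\partial q(z,0\mid a)/\partial z$ has a limit $M_a$ as
$|z|\to\infty$. If $a\ne a'$, some eigenvalue of $M_a-M_{a'}$ lies off the
imaginary axis.
\item[C6.] The law of $W$ has support $\R^p\times\R_+$, and
$\int e^{c\cdot z}\pi(z)dz\ne1$ for all $c\neq0$.
\end{description}

Theorem 3.2 of ZZZ claims the following under C1--C6, with $I$ evaluated at
$\Omega_0$: the estimators $\tilde a$ and $\tilde b$ are consistent;
$\sqrt n(\tilde b-b_0)\to_dN(0,I^{-1})$; $\tilde\lambda\to\lambda_0$ in the
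weak-$*$ topology; and $\sqrt n\int_0^t(\tilde\lambda-\lambda_0)$ has a Gaussian
limit.

\begin{remark}
We have corrected three misprints here. ZZZ do not exclude $c=0$ in C6. They
omit the minus sign in C2, although $\log V_\Omega$ is concave in $b$. They also
omit the factor $\sqrt n$ before $\tilde b-b_0$. Either of the first two makes
the printed hypotheses contradictory, and so makes the printed theorem vacuous.
\end{remark}

For asymptotic normality only, we add one condition.

\begin{description}
\item[R.] The set $A$ contains a closed ball about $a_0$ on which
$a\mapsto X^a$ is almost surely $C^1$, with
$E\sup_a|\partial_aX^a|<\infty$. The derivative
$\Gamma=\partial_\theta U(\theta_0):\R^{d+p}\to\ell^2$ is injective.
\end{description}

\begin{theorem}\label{ident}
Assume C5 and C6, with $L$ as in C1. No $\Omega\ne\Omega_0$ generates the law of
$W$, whatever initial density accompanies it, and
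$E\log(V_\Omega/V_{\Omega_0})<0$ for every $\Omega\ne\Omega_0$. If C3 and C4
also hold, then $E\log V_{\Omega_k}\to E\log V_\Omega$ whenever
$\theta_k\to\theta$ and $\lambda_k\to\lambda$ almost everywhere.
\end{theorem}

The last sentence makes explicit the domination and the mode of convergence
needed by the appeal to dominated convergence in ZZZ. Weak-$*$ convergence would
not suffice, since rapid oscillation of $\lambda$ changes $E\log\lambda(T)$.

\begin{theorem}\label{main}
Assume C1 and C4--C6, and let $\tau<\infty$.

(1) In probability, $\hat\theta\to\theta_0$,
$\sup_{t\le\tau}|\hat\Lambda(t)-\Lambda_0(t)|\to0$, and
$\hat\lambda\to\lambda_0$ in the weak-$*$ topology of $L^\infty(\R_+)$.

(2) If R also holds, then
$\sqrt n(\hat\theta-\theta_0,\hat\Lambda-\Lambda_0)$ converges weakly in
$\R^{d+p}\times\ell^\infty[0,\tau]$ to a centered Gaussian limit. The first
component has covariance $\operatorname{Var}\eta(W)$, where
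\[
\eta(u)=-(\Gamma^*\Gamma)^{-1}\Gamma^*
E\{h_{\theta_0}(u,W)+h_{\theta_0}(W,u)\}.
\]
\end{theorem}

\begin{theorem}\label{false}
(1) There is a model satisfying C1--C6 and R, and there are $\delta,s_0>0$, such
that with probability tending to one
\[
|\tilde a-a_0|>\delta,\qquad|\tilde b-b_0|>\delta,\qquad
\int_{s_0}^{s_0+1}(\tilde\lambda-\lambda_0)<-\delta .
\]

(2) There is a family of laws satisfying C1--C6, with common $q,A,B,L$, for
which no estimator sequence $b_n$ satisfies
$\sqrt n(b_n-b_0)\to_dN(0,I^{-1})$ under every member.
\end{theorem}

\section{Examples}

The following models establish the two parts of Theorem \ref{false}.

\begin{example}\label{ex1}
Take $p=16$, the dimension in the simulations of ZZZ. Let $A=[-1,1]$, let $B$ be
the closed unit ball, and let $L=\{1\}$. For a unit vector $m$, set
\[
q(z,t\mid a)=-ae^{-t}(z-m).
\]
Let $a_0=0$, $b_0=0$ and $Z(0)\sim N(0,\Id)$. Thus $Z$ is standard normal and
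$T$ is an independent standard exponential variable. The kernel estimate at each
data point is dominated by that point's own contribution, a hazard familiar from
likelihood-based bandwidth selection \citep{duin1976}. Nothing in \eqref{lik}
then offsets the Jacobian, which pushes $\tilde a$ away from zero.
\end{example}

\begin{example}\label{ex2}
Take $p=1$, let $A$ be a single point with $q=0$, and let $Z(0)\sim N(0,1)$. Let
$B=[-1,1]$ and $L=\{\lambda_\gamma:0\le\gamma\le1\}$, where
$\lambda_\gamma(t)=\exp(\gamma\one\{t\ge1\})$. The true $(b,\gamma)$ ranges over
$(0,1)^2$. The variance $I^{-1}$ ignores the cost of estimating $\gamma$.
\end{example}

\section{Remarks and Conclusion}

The identification result of ZZZ holds, and their conditions suffice for
consistent estimation even without C2 and C3. Theorem \ref{main} departs from
their limit theorem in its estimator and its variance, and Theorem \ref{false}
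shows that both changes are forced. Its Gaussian limit, which concerns
$\hat\Lambda$ rather than the primitive of $\hat\lambda$, also requires R. We
have not shown that R is necessary, and we make no claim of efficiency. The
adaptive LASSO and the two-step procedure of ZZZ are not considered here.

\appendix
\section{Appendix}

\subsection{Proof for Theorem \ref{ident}}

Let $f_a(x,t)$ be the density of $(X^a,T)$, and put
\[
y_a(x,t)=\int_t^\infty f_a(x,s)ds,\qquad
\nu_\theta(x,t)=e^{-b\cdot\phi_t^a(x)}f_a(x,t),\qquad
\mu^a_t(k)=E[k(Z^a(t));\,T>t].
\]
The measure $\mu_t^a$ is weakly continuous in $t$. Its mass is $S(t)=P(T>t)$ for
every $a$. By C6, $S$ is positive and $\pi$ has full support.

If $\Omega$ generates the law of $W$, then $r_\Omega(x,\cdot)$ is the
conditional density of $T$ given $X^a=x$, so
\begin{equation}\label{haz}
\nu_\theta(x,t)=\lambda(t)\,y_a(x,t)\quad\text{a.e.}
\end{equation}
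In particular this holds at $\Omega_0$. Integrating \eqref{haz} gives, for
measurable $k\ge0$,
\begin{equation}\label{int}
E[k(Z);\,T\le t]=\int_0^t\lambda(s)\,\mu^a_s(ke^{b\cdot z})\,ds .
\end{equation}
The left side does not depend on the parameter.

\begin{lemma}\label{key}
Assume C5 and C6. If \eqref{haz} holds for a measurable $\lambda\ge0$ with
$t^{-1}\int_0^t\lambda\to1$ as $t\downarrow0$, then $\theta=\theta_0$ and
$\lambda=\lambda_0$ a.e.
\end{lemma}

\begin{proof}
We compare \eqref{int} at $\Omega$ and at $\Omega_0$.

(1) Take $k\in C_c$, divide by $t$ and let $t\downarrow0$. This gives
$\mu^a_0(dz)=e^{(b_0-b)\cdot z}\pi(z)dz$. Since $\mu_0^a$ has mass one, C6 gives
$b=b_0$, and $\mu_0^a$ has density $\pi$.

(2) Take $k=e^{-b_0\cdot z}$. This gives $\lambda S=\lambda_0S$ a.e., so
$\lambda=\lambda_0$ a.e.

(3) Since $\lambda_0>0$ near zero, \eqref{int} now gives
$\mu_t^a=\mu_t^{a_0}$ for small $t$. For $\psi\in C_c^1$ and such $t$, the
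quantity
\[
E\psi(Z^a(t\wedge T))=\mu^a_t(\psi)+E[\psi(Z);\,T\le t]
\]
is therefore the same at $a$ and $a_0$. Differentiating the left side at $t=0$
yields
\begin{equation}\label{inv}
\int(\nabla\psi\cdot v)\,\pi\,dz=0,\qquad v(z)=q(z,0\mid a)-q(z,0\mid a_0).
\end{equation}

(4) Suppose $a\ne a_0$. By C5, $v(z)=Mz+o(|z|)$ at infinity, with
$M=M_a-M_{a_0}$. Changing the signs of $v$ and $M$ if necessary, we have
$M\xi=\zeta\xi$ with $\xi\ne0$ and $\operatorname{Re}\zeta>0$. The linear map
$Q\mapsto M^TQ+QM$ on real symmetric matrices has finitely many eigenvalues.
Hence there are $\alpha\in(0,2\operatorname{Re}\zeta)$ and a real symmetric $Q$
with
\[
M^TQ+QM-\alpha Q=\Id .
\]
Then $(2\operatorname{Re}\zeta-\alpha)\,\xi^*Q\xi=|\xi|^2$. Thus $F(z)=z^TQz$ is
positive at the real or imaginary part of $\xi$, and so is unbounded above. For
large $c$,
\[
\nabla F\cdot v=\alpha F+|z|^2+o(|z|^2)>0
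\quad\text{on the nonempty open set }\{F>c\}.
\]
Let $g=\sigma(F)$, where $\sigma$ is bounded and $C^1$, with $\sigma'=0$ on
$(-\infty,c]$ and $\sigma'>0$ on $(c,\infty)$. Then $\nabla g\cdot v$ is
nonnegative everywhere and positive on $\{F>c\}$. Take $\chi\ge0$ in $C_c^1$,
equal to one on the unit ball, and put $\chi_r(z)=\chi(z/r)$. The functions
$\nabla\chi_r\cdot v$ are bounded uniformly in $r\ge1$, so \eqref{inv} with
$\psi=\chi_rg$ gives
\[
\int\chi_r\,(\nabla g\cdot v)\,\pi\,dz=-\int g\,(\nabla\chi_r\cdot v)\,\pi\,dz
=O\Big(\int_{|z|\ge r}\pi\,dz\Big)\longrightarrow0\qquad(r\to\infty).
\]
This contradicts the full support of $\pi$.
\end{proof}

The lemma and right-continuity give identifiability. As a function of $(z,t)$,
$V_\Omega$ has integral at most one, and $V_{\Omega_0}$ is the true density. The
inequality $\log u\le u-1$ therefore gives
$E\log(V_\Omega/V_{\Omega_0})\le0$. Equality forces $V_\Omega=V_{\Omega_0}$
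a.e., and hence $\Omega=\Omega_0$.

For continuity, let $\mathcal T_a$ be the invertible isometry of $L^1$ that
transports densities along $(x,t)\mapsto(\phi_t^a(x),t)$. By C4 and Scheff\'e's
lemma, $a\mapsto\mathcal T_ag$ is continuous for $g\in C_c$, and hence for all
$g\in L^1$. The inverse isometries inherit this property. Thus
$f_a=\mathcal T_a^{-1}V_{\Omega_0}$ and its marginal $\pi_a$ are
$L^1$-continuous in $a$. For each $x$ and $\tau$, bounded convergence gives
$r_{\Omega_k}(x,\cdot)\to r_\Omega(x,\cdot)$ in $L^1[0,\tau]$, and these
functions have norm at most one. It follows that
$V_{\Omega_k}=\mathcal T_{a_k}(\pi_{a_k}r_{\Omega_k})\to V_\Omega$ in
$L^1(\R^p\times[0,\tau])$ for every $\tau$, and so in probability. Dominated
convergence under C3 finishes the proof. \qed

\subsection{Proof for Theorem \ref{main}}

We use three standard facts.

\begin{description}
\item[F1.] Suppose a function of one or two observations is indexed by a compact
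Euclidean set, is almost surely continuous at each index, and has an integrable
envelope. Then its mean is continuous, and its sample average converges to that
mean uniformly in probability. See \citet[Lemma 2.4]{nm1994}; the same finite
covering argument applies to pairs, by the law of large numbers for
$U$-statistics.
\item[F2.] A $U$-statistic of order two with a centered kernel $|h|\le c$ has
variance at most $2c^2/n$. It equals $\Pn h_1+o_p(n^{-1/2})$, where
$h_1(u)=E\{h(u,W)+h(W,u)\}$ \citep{hoeffding1948}.
\item[F3.] On uniformly bounded monotone functions on $[0,\tau]$, with $N$
right-continuous and $Y\ge\varepsilon>0$, the map
$(N,Y)\mapsto\int_0^\cdot dN/Y$ is continuous and Hadamard differentiable in the
supremum norm \citep[Lemma 3.9.17 and Example 3.9.19]{vw1996}.
\end{description}
Because the bounds in \eqref{scale} are summable, F1 applies to $U_n$ in the
$\ell^2$ norm. Under R it also applies to $\partial_\theta U_n$ near $\theta_0$.

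\medskip
(1) \emph{The limiting equations.} By \eqref{int} at $\Omega_0$,
\begin{equation}\label{kappa}
t^{-1}E[w(Z);\,T\le t]\longrightarrow
\kappa:=\mu_0^{a_0}(we^{b_0\cdot z})>0\qquad(t\downarrow0).
\end{equation}
The first term of $D_n$ thus has mean tending to $\kappa$. Its variance is at
most $E[w(Z)^2;T\le n^{-1/2}]\to0$. By F1, uniformly in probability,
\[
U_n(\theta)\to U(\theta),\qquad
D_n(\theta)\to D(\theta):=\kappa-\mu_0^a(we^{b\cdot z}).
\]
We show that $\theta_0$ is the only common zero of the continuous functions $U$
and $D$. The $j$th coordinate of $U(\theta)$ is
\[
c_j\int_{t>0}k_j(x,x',t)
\{\nu_\theta(x,t)y_a(x',t)-\nu_\theta(x',t)y_a(x,t)\}\,dx\,dx'\,dt .
\]
Hence $U(\theta_0)=0$ by \eqref{haz}, and clearly $D(\theta_0)=0$.

Conversely, if $U(\theta)=0$, the locally integrable expression in braces
vanishes a.e. Integrating out $x'$ gives
\[
\nu_\theta(x,t)S(t)=y_a(x,t)\int\nu_\theta(x',t)\,dx' .
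\]
The last integral is finite for a.e.\ $t$, since $y_a(\cdot,t)$ has positive
mass. So \eqref{haz} holds with
$\lambda(t)=S(t)^{-1}\int\nu_\theta(x',t)dx'$. If also $D(\theta)=0$, then
$\mu_s^a(we^{b\cdot z})\to\kappa$ as $s\downarrow0$. Comparing \eqref{int} for
$k=w$ with \eqref{kappa} gives $t^{-1}\int_0^t\lambda\to1$. Lemma \ref{key} now
gives $\theta=\theta_0$.

\medskip
(2) \emph{Consistency.} By F2 and \eqref{scale},
$E\|U_n(\theta_0)\|^2=O(1/n)$. The criterion \eqref{crit} is therefore
$o_p(n^{-1/2})$ at $\theta_0$, and hence at $\hat\theta$. Both
$U_n(\hat\theta)$ and $D_n(\hat\theta)$ tend to zero in probability. Step (1)
and compactness give $\hat\theta\to_p\theta_0$.

For $t\le\tau$, put
\[
N_n(t,\theta)=\Pn[w(X^a)e^{-b\cdot Z}\one\{T\le t\}],\qquad
Y_n(t,\theta)=\Pn[w(X^a)\one\{T\ge t\}],
\]
and denote their means by $N$ and $Y$. The summands are uniformly bounded, and
$\hat\Lambda=\int_0^\cdot dN_n/Y_n$ at $\hat\theta$. At $\theta_0$ we have
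$Y(\tau,\theta_0)>0$ by C6, and $\Lambda_0=\int_0^\cdot dN/Y$ by \eqref{haz}.
Thus F1 and F3 give uniform consistency of $\hat\Lambda$ on $[0,\tau]$. Since
$\lambda_0\in L$, the primitive of $\hat\lambda$ also converges locally
uniformly to $\Lambda_0$. Weak-$*$ convergence follows because $L$ is bounded
and step functions are dense in $L^1$.

\medskip
(3) \emph{Asymptotic normality.} Assume R. With probability tending to one,
$\hat\theta$ is interior and satisfies the first-order condition
\[
\partial_\theta U_n(\hat\theta)^*U_n(\hat\theta)
=-n^{-1/2}D_n(\hat\theta)\nabla_\theta D_n(\hat\theta)=o_p(n^{-1/2}).
\]
Here $D_n(\hat\theta)=o_p(1)$ by step (2), and
$\nabla_\theta D_n(\hat\theta)=O_p(1)$ by R. By F1,
$\partial_\theta U_n=\Gamma+o_p(1)$ uniformly on the segment from $\theta_0$ to
$\hat\theta$. Since $U_n(\theta_0)=O_p(n^{-1/2})$, expansion along that segment
gives
\[
\{\Gamma^*\Gamma+o_p(1)\}(\hat\theta-\theta_0)
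=-\Gamma^*U_n(\theta_0)+o_p(n^{-1/2}).
\]
Applying F2 to the finite-dimensional statistic $\Gamma^*U_n(\theta_0)$, we get
$\hat\theta-\theta_0=\Pn\eta+o_p(n^{-1/2})$. Applying F1 to
$\partial_\theta N_n$, we then get, uniformly in $t\le\tau$,
\[
N_n(t,\hat\theta)=N_n(t,\theta_0)+\partial_\theta N(t,\theta_0)\,\Pn\eta
+o_p(n^{-1/2}),
\]
and likewise for $Y_n$. The summands at $\theta_0$ are bounded and monotone in
$t$. Together with the bounded, centered function $\eta$, they form a Donsker
class. So $(\hat\theta,N_n(\cdot,\hat\theta),Y_n(\cdot,\hat\theta))$ has a joint
centered Gaussian limit at rate $\sqrt n$. The delta method and F3 transfer it
to $(\hat\theta,\hat\Lambda)$. \qed

\subsection{Proof for Theorem \ref{false}}

(1) In Example \ref{ex1},
\[
Z^a(s)=m+\rho\,(Z-m),\qquad \rho=\exp\{a(e^{-s}-e^{-T})\}\in[e^{-1},e],\qquad
\log J_a=16a(1-e^{-T}).
\]

\emph{The conditions.} C1 and C4 are clear. C5 holds with $M_a=-a\,\Id$, and C6
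holds because $Ee^{c\cdot Z}=e^{|c|^2/2}$. Each $\pi_a$ is a mixture of normal
densities with bounded means and with scales in $[e^{-1},e]$, so
$|\log\pi_a(x)|\le C(1+|x|^2)$. Consequently $\log V_\Omega$ and its first two
$b$-derivatives are bounded by the square-integrable variable
$C(1+T)e^{C|Z|}$. The score is continuous in $(Z,T)$ and equals $Z$ at $T=0$, so
$I$ is positive definite. So is
$-E\nabla_b^2\log V_\Omega=E\int_0^TZ^a(s)^{\otimes2}e^{b\cdot Z^a(s)}ds$. This
gives C2 and C3.

In R only injectivity needs checking. Put $g(z)=|z|^2-m\cdot z-16$. Gaussian
integration by parts gives $E[(Z-m)\cdot\nabla k(Z)]=E[g(Z)k(Z)]$ for
$k\in C_c^1$. Use this identity, the formula
$\partial_aX^a|_{a=0}=(1-e^{-T})(Z-m)$, and the antisymmetry of $K_j$. The $j$th
coordinate of $\Gamma(\alpha,\beta)$ becomes
\begin{align*}
&-E\big[\one\{T_1<T_2\}K_j(Z_1,Z_2,T_1)
\{\alpha(e^{-T_1}-e^{-T_2})g(Z_1)+\beta\cdot Z_1\}\big]\\
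&\qquad=-E\big[e^{-T_1}K_j(Z_1,Z_2,T_1)
\{\tfrac12\alpha e^{-T_1}g(Z_1)+\beta\cdot Z_1\}\big].
\end{align*}
If all coordinates vanish, then $\frac12\alpha e^{-t}g(z)+\beta\cdot z$ does not
depend on $z$. Hence $\alpha=0$ and $\beta=0$.

\emph{The kernel term.} Let $h$ be any bandwidth with $0<h\le n^{-1/4}$.
Separating each point's own contribution shows that $\Pn\log\pi_{a,n}(X^a)$ is a
constant plus a remainder $R_n(a)$, where
\[
0\le R_n(a)\le\frac1n\sum_{i\ne j}\exp\Big(-\frac{|X_i^a-X_j^a|^2}{2h^2}\Big).
\]
For every $a$ we have $|X_i^a-X_j^a|\ge d_{ij}/e$, where $d_{ij}$ is the
distance from $Z_i-m$ to the line spanned by $Z_j-m$. Given $Z_j$, this distance
is the norm of a $15$-dimensional normal vector with identity covariance.
Bounding its density by its maximum gives
$E\sup_aR_n(a)\le n(eh)^{15}\to0$.

\emph{The profile likelihood.} Order the observations so that
$0=T_0<T_1<\dots<T_n$. Let $G_{n,i}(\theta)$ be the average of
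$e^{b\cdot Z_j^a(s)}$ over $j\ge i$ and $s\in(T_{i-1},T_i]$. For fixed $\theta$,
the maximizing step function satisfies
\begin{equation}\label{step}
\int_{T_{i-1}}^{T_i}\lambda=\frac1{(n-i+1)G_{n,i}(\theta)} .
\end{equation}
Up to a term free of $\theta$, the maximum of \eqref{lik} over $\lambda$ is thus
\begin{equation}\label{prof}
R_n(a)+16a\,\Pn(1-e^{-T})+b\cdot\Pn Z-\frac1n\sum_i\log G_{n,i}(\theta).
\end{equation}
Define
\[
G(s,\theta)=E[e^{b\cdot Z^a(s)}\mid T\ge s]
=E\big[\exp\{(1-\rho)\,b\cdot m+\rho^2|b|^2/2\}\bigm|T\ge s\big].
\]
This function is continuous and bounded away from zero and infinity. For fixed
$\tau$, the largest spacing in $[0,\tau]$ tends to zero. Hence F1 gives
$G_{n,i}(\theta)-G(T_i,\theta)\to_p0$ uniformly over $\theta$ and
$T_i\le\tau$.

For the other indices, Jensen's inequality bounds $|\log G_{n,i}|$ by the
average of $e^{C(1+|Z_j|)}$ over $j\ge i$. As the $Z_j$ are independent of the
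times, the indices with $T_i>\tau$ contribute to the last term of \eqref{prof}
an amount whose supremum over $\theta$ has mean $O(e^{-\tau})$. Letting
$n\to\infty$ and then $\tau\to\infty$, we see that \eqref{prof} converges
uniformly in probability to the continuous function
\[
\ell(a,b)=8a-\int_0^\infty e^{-s}\log G(s,\theta)\,ds .
\]

Now $\ell(0,b)=-|b|^2/2\le0$ and $\ell(a,0)=8a\le8$. On the other hand,
\[
\nabla_b\ell(1,0)=m\int_0^\infty e^{-s}E[\rho-1\mid T\ge s]\,ds\ne0,
\]
because $\rho>1$ when $a=1$ and $T>s$. So $\max\ell>8$, and the compact set of
maximizers meets neither $\{a=0\}$ nor $\{b=0\}$. Therefore $|\tilde a|$ and
$|\tilde b|$ exceed a positive constant with probability tending to one.

Finally, $G(s,\theta)\to e^{|b|^2/2}$ uniformly in $\theta$ as $s\to\infty$. For
large fixed $s_0$ and small $\delta>0$, summing \eqref{step} gives, with
probability tending to one,
\[
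\int_{s_0}^{s_0+1}\tilde\lambda
=\int_{s_0}^{s_0+1}\frac{ds}{G(s,(\tilde a,\tilde b))}+o_p(1)<1-\delta .
\]

\medskip
(2) In Example \ref{ex2}, $\log V_\Omega$ and its first two $b$-derivatives are
again bounded by $C(1+T)e^{C|Z|}$. This bound is square integrable, since the
conditional hazard is at least $e^{-|Z|}$. Conditions C1--C6 follow as above.
The scores for $b$ and $\gamma$ are
\[
Z(1-\mathcal E)\qquad\text{and}\qquad
\one\{\mathcal E\ge e^{bZ}\}\{1-(\mathcal E-e^{bZ})\},
\]
where $\mathcal E=e^{bZ}\int_0^T\lambda_\gamma$ is standard exponential and
independent of $Z$. By lack of memory, the information matrix $\mathcal I$ is
the Gram matrix of $Z$ and $\one\{T\ge1\}$. It is continuous and nonsingular,
and
\[
\mathcal I_{11}=I=1,\qquad\mathcal I_{12}=E[Z\exp(-e^{bZ})]<0\quad(b>0).
\]
Thus $(\mathcal I^{-1})_{11}>1$ throughout $(0,1)^2$.

The densities are positive and smooth in $(b,\gamma)$, with continuous
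information, so the family is differentiable in quadratic mean
\citep[Lemma 7.6]{vdv1998}. For such a family with nonsingular information, the
almost everywhere convolution theorem \citep[Theorem 8.9]{vdv1998} states the
following. If $\sqrt n(b_n-b)$ has a limit law under every parameter, then for
almost every parameter that law is the convolution of
$N(0,(\mathcal I^{-1})_{11})$ with a probability measure. Such a convolution
cannot be $N(0,1)=N(0,I^{-1})$. \qed

\end{document}
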